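# Regret Bounds for Satisficing in Finite Markov Decision Processes without Lower-Order Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider satisficing in an unknown Markov decision process (MDP) with $N$ states, $K$ actions and rewards in $[0,1]$, observed along a single trajectory. The learner is charged for how far its rewards fall behind a satisfaction level $S$. Suppose that an agent who knows the MDP can sustain a slightly higher level $S+\varepsilon$ from every state with expected shortfall at most $B$, where $B\ge1$. We show that a learner who knows neither the MDP nor $B$ nor $\varepsilon$ can achieve satisficing regret $O(NKB\log^4(NKB/\varepsilon))$ for all horizons. The factor $NK$ is necessary.

For weakly communicating MDPs with a known bound $H$ on the bias span, we also give an algorithm that adapts the level. It has constant satisficing regret when the optimal gain exceeds $S$. Otherwise its classic regret is $O(\sqrt{NKHT}\log^4(2T))$ for every $T$. This is the minimax rate up to logarithms, without the additive term of order $N^2K$ or larger found in earlier bounds with this leading term.

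## 1 Introduction

An agent that only has to keep its reward above a given level may stop exploring once it has found a way to do so. For multi-armed bandits, Michel et al. (2023) showed that such *satisficing* is possible with constant regret. They closed with two questions. The first is how to obtain reasonable bounds in MDPs, where treating policies as arms is exponential in the number of states. The second is what can be gained by adapting the satisfaction level.

In an MDP, even an agent who knows the dynamics falls behind the level at times, through noise or a bad starting state. We ask by what factor this unavoidable cost grows when the MDP has to be learned.

Theorem 1 shows that the factor is the number of state-action pairs, up to logarithms, in every finite MDP. The informed agent is held to a level that is higher by some $\varepsilon>0$, and $\varepsilon$ enters the factor only logarithmically. Theorems 2 and 3 address the second question. In weakly communicating MDPs with a known bound on the bias span, adapting the level gives the minimax classic regret, up to logarithms, at every horizon.

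The main obstacle is familiar from regret minimization. A policy is computed from the same samples that are used to judge it, and uniform convergence over value functions costs an extra factor $N$. We instead check each plan against separate samples and *throw away* the data of any state-action pair that fails the check. Later plans no longer use these data. This lets us multiply the probabilities of successive failed checks and show that few checks fail.

### 1.1 Setting

The MDP has $N$ states and $K\ge2$ actions, and we write $d=NK$. Action $a$ in state $s$ produces a reward $r\in[0,1]$ and a next state $s'$ from an unknown joint law, whose expectation is denoted by $\mathbb E_{s,a}$. The initial state is arbitrary and there are no resets.

The *shortfall at level $\sigma$* of a finite or infinite stretch of rewards $r_1,r_2,\dots$ is
$$\sup_{t\ge0}\ \sum_{u=1}^t(\sigma-r_u).$$
It is nonnegative, and subadditive under concatenation of stretches.

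The learner is given a level $S\in[0,1]$ and proceeds in *episodes*. In each episode it follows one stationary deterministic policy until it decides to stop, possibly never. The *satisficing regret* $R_T^S$ is the expected sum of the shortfalls of all episodes at level $S$, with the trajectory cut after $T$ steps.

A surplus in one episode therefore does not pay for a deficit in another. By subadditivity, $R_T^S$ also bounds the expected shortfall of the first $T$ steps. For $N=1$, Wald's identity shows that an episode on an arm with mean $\mu_i<S$ contributes at least $S-\mu_i$ times its expected length. So in bandits, $R_T^S$ is an upper bound on the $S$-regret of Michel et al. (2023).

Our benchmark is the cost of satisficing when the MDP is known:
$$B_*(\sigma):=\max_s\ \inf_\pi\ \mathbb E_s^\pi\Big[\sup_{t\ge0}\sum_{u=1}^t(\sigma-r_u)\Big].$$
The infimum is over all history-dependent randomized policies. The function $B_*$ is nondecreasing and vanishes for $\sigma\le0$.

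Some results concern weakly communicating MDPs. These have an optimal gain $\rho_*$ and a bias function $h$ with $\rho_*+h(s)=\max_a\mathbb E_{s,a}[r+h(s')]$ (Puterman, 1994). We let $H$ be a positive integer with $H\ge\max h-\min h$. The *classic regret* is $R_T:=T\rho_*-\mathbb E\sum_{t\le T}r_t$. Throughout, $C$ and $O(\cdot)$ hide only universal constants.

### 1.2 Related Work

Constant regret in bandits with a known reference value was studied by Bubeck et al. (2013) and Garivier et al. (2019). Tamatsukuri & Takahashi (2019) use the cumulative surplus over the level as an index. Feng et al. (2025) extend constant satisficing regret to general bandit classes.

Closest to our topic is the work of Hajiabolhassan & Ortner (2025). They obtain constant satisficing regret in average-reward MDPs when some policy is above the level, and the regret of UCRL2 when all policies are below it. Their regret is defined through the gains of the policies played, so their bounds are not directly comparable to ours.

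For classic regret, Jaksch et al. (2010) proved a lower bound of order $\sqrt{NKDT}$ in terms of the diameter $D$, which bounds the bias span. The leading term $\sqrt{NKHT}$ was attained up to logarithms by Zhang & Ji (2019), Boone & Zhang (2024) and Zamir et al. (2026). All these bounds have additional terms. The smallest we know of is of order $HN^2K$, for known $H$ (Zamir et al., 2026), and it dominates until $T$ is of order $HN^3K$. Zhang et al. (2024) removed such terms for finite-horizon MDPs with a separate transition law at each step. Their argument uses independence between the steps, which is lost when states recur.

Our proof combines several known ideas:

- Zhang et al. (2024) use fresh batches of doubling size and a union bound over update schedules.
- Agarwal et al. (2020) fix the value of one state to decouple a value function from that state's samples, given a generative model.
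- Dwork et al. (2015) reuse a holdout set that influences the computation only through few bits.
- Moser & Tardos (2010) resample violated constraints and count the possible records of this process.

The exponential potentials come from ruin theory and risk-sensitive control (Howard & Matheson, 1972). Least potentials are used in the same way for energy games (Brim et al., 2011).

## 2 The Realizable Case

We call the level *realizable* if $B_*(S+\varepsilon)<\infty$ for some $\varepsilon>0$. By Lemma 1 below, this holds in every weakly communicating MDP with $\rho_*>S$.

### 2.1 Algorithm Sat-Discard

The main component is a procedure ATTEMPT$(\tau,B,\ell)$ that tries to sustain a level $\tau\in[0,1]$. It either runs forever or gives up. Its parameters $B$ and $\ell$ are positive integers with
$$2^\ell\ge32dB,\tag{1}$$
so that $\ell\ge6$. We set
$$\lambda=\frac1{20B},\quad \eta=\lambda2^{-\ell-1},\quad L=500\ell^2,\quad m=200d\ell L,\quad Q=2001Bm.$$
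Thus $Q=O(dB\ell^3)$.

A *potential* is a function $f$ from the states to the grid $G=\eta\mathbb Z\cap[0,\frac34]$. For an observed transition $(s,r,s')$ let
$$D_f=\lambda(\tau-r)+\eta+f(s')-f(s)\in[-1,1].$$
We penalize variance with the functions $\psi_j(y)=y+jy^2/16$, which are increasing on $[-1,1]$ for $0\le j\le5$.

Each pair $(s,a)$ keeps a *queue* of unused samples, a *planning batch* and a *test batch*. The two batches have a common size $n\in\{0,1,2,4,\dots,2^{6\ell-1}\}$. They are changed by two operations.

- A *refill* is possible if $n$ is not maximal and the queue holds at least $2n'$ samples, where $n'=\max\{1,2n\}$. The old batches are dropped. The oldest $n'$ samples leave the queue to form the planning batch, and the next $n'$ leave it to form the test batch.
- A *discard* drops both batches and sets $n=0$. The queue is kept.

Define
$$\mathrm{Plan}_{s,a}(f)=\sum_{\text{planning batch}}\psi_4(D_f),\qquad \mathrm{Test}_{s,a}(f)=\sum_{\text{test batch}}\psi_2(D_f).$$
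A potential $f$ is *consistent at $s$* if $\mathrm{Plan}_{s,a}(f)\le L$ for some action $a$. It is *consistent* if this holds at every state. Since $\psi_4$ is increasing,
$$g\le f,\quad g(s)=f(s),\quad f\text{ consistent at }s\quad\Longrightarrow\quad g\text{ consistent at }s.\tag{2}$$
Hence consistency at a state is preserved under pointwise minima. In particular, if there is a consistent potential, then there is a least one.

**Algorithm 1:** ATTEMPT$(\tau,B,\ell)$

1. Start with empty queues and batches.
2. Perform refills until none is possible.
3. If there is no consistent potential, give up. Otherwise let $f$ be the least one, and let $\pi(s)$ be the first action with $\mathrm{Plan}_{s,\pi(s)}(f)\le L$.
4. If $\mathrm{Test}_{s,\pi(s)}(f)>2L$ for some $s$, perform a discard at the first such pair. Then give up if this was the $d$-th discard, and otherwise go to line 2.
5. Play an episode with policy $\pi$ until its shortfall at level $\tau$ reaches $2000B$. Append all samples to their queues.
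6. If $m$ episodes have ended, give up. Otherwise go to line 2.

To execute line 3, start from $f=0$ and repeatedly raise $f$ by $\eta$ at a state where it is inconsistent. By (2), $f$ stays below every consistent potential. The computation is therefore polynomial in $d$ and $2^\ell$.

Since suitable parameters are unknown, we try them in order of their cost.

**Algorithm 2:** SAT-DISCARD

For rounds $k=1,2,\dots$, call ATTEMPT$(S,2^i,2^j)$ in turn for all integers $i,j\ge0$ with $i+3j=k$ for which (1) holds.

### 2.2 Regret Bound

All our upper bounds rest on the following guarantee for a single call.

**Proposition 1.** *In any finite MDP and from any initial state, the shortfalls at level $\tau$ of the episodes of* ATTEMPT$(\tau,B,\ell)$ *sum to at most $Q$. If $B_*(\tau+2^{-\ell})\le B$, then the call gives up with probability at most $2^{-\ell}$.*

**Theorem 1.** *Consider any finite MDP and any $\varepsilon\in(0,1]$ for which $b:=B_*(S+\varepsilon)+1$ is finite. Then* SAT-DISCARD *satisfies, for all $T\ge1$,*
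$$R_T^S\le C\,NK\,b\,\log^4\frac{NKb}{\varepsilon}.$$
*Moreover, it almost surely plays only finitely many episodes.*

Both results are proved in Appendix A. The remaining proofs of this section are in Appendix B.

**Comparison to other bounds** Theorem 1 does not involve the diameter, or the gaps, variances and mixing times of non-satisficing policies. For example, if some policy earns at least $S+\varepsilon$ in every step, the regret is $O(NK\log^4(NK/\varepsilon))$ whatever the other policies do. The next lemma relates $B_*$ to the usual parameters.

**Lemma 1.** *In a weakly communicating MDP, $B_*(\rho_*-\Delta)\le4H/\Delta$ for all $\Delta>0$.*

If $\Delta=\rho_*-S>0$, then choosing $\varepsilon=\Delta/2$ in Theorem 1 gives
$$R_T^S\le C\,\frac{NKH}{\Delta}\log^4\frac{NKH}{\Delta}.\tag{3}$$
Neither $H$ nor $\Delta$ has to be known for this.

**Lower bounds** The product $NKb$ in Theorem 1 cannot be improved in general.

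**Proposition 2.** *Let $N,K\ge2$, $B\ge1$ and $S=\frac12$. For every learner there is an MDP with $B_*(S+\frac1N)\le B+1$ in which*
$$\lim_{T\to\infty}R_T^S\ge\tfrac14(N-1)(K-1)B.$$

## 3 The General Case

When $S$ cannot be sustained, the learner should settle for what can be. In the spirit of the aspiration levels of Simon (1955), we lower the level after each failed attempt and raise it again from time to time.

### 3.1 Algorithm Sat-Adapt

For positive integers $B$ and $T$, let $\ell=\lceil\log_2(32dBT^2)\rceil$ and let $Q$ be as in Section 2.1.

**Algorithm 3:** ADAPT$(S,B,T)$

Set $\tau=S$. Run stages $k=0,1,\dots$ as follows, stopping after $T$ steps in total.

1. For $2^{k+1}Q$ steps, call ATTEMPT$(\tau,B,\ell)$ repeatedly. Whenever a call gives up, set $\tau\leftarrow\max\{0,\tau-2^{-k}\}$.
2. Interrupt the running call and set $\tau\leftarrow\min\{S,\tau+2^{-k}\}$.

The final algorithm needs $H$ but not the horizon. Let $B_e=2^eH$ and $T_e=4^edH$, and let $\ell_e$ and $Q_e$ be the corresponding values of $\ell$ and $Q$.

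**Algorithm 4:** SAT-ADAPT

For epochs $e=1,2,\dots$, call ATTEMPT$(S,B_e,\ell_e)$ without a time limit. If it gives up, run ADAPT$(S,B_e,T_e)$.

### 3.2 Regret Bounds

ADAPT keeps up with every level up to $S$ that an informed agent can sustain at cost $B$. On a finite horizon no slack $\varepsilon$ is needed.

**Theorem 2.** *In any finite MDP, let $\sigma\in[0,S]$ satisfy $B_*(\sigma)\le B$. Then from any initial state,* ADAPT$(S,B,T)$ *satisfies*
$$\mathbb E\max_{0\le t\le T}\sum_{u=1}^t(\sigma-r_u)\le5\ell Q\qquad\text{and}\qquad R_T^S\le2(S-\sigma)T+5\ell Q,$$
*where $\ell Q=O(NKB\log^4(NKBT))$.*

**Theorem 3.** *Let the MDP be weakly communicating, with a known bound $H$ on the bias span.*

*(i) If $\Delta=\rho_*-S>0$, then* SAT-ADAPT *satisfies (3) for all $T\ge1$.*

*(ii) If $\rho_*\le S$, then it satisfies, for all $T\ge1$,*
$$R_T\le C\sqrt{NKHT}\,\log^4(2T).$$

**Discussion** Theorem 3 is an MDP counterpart of the two guarantees of Michel et al. (2023) for SAT-UCB, with a minimax bound in place of their logarithmic one.

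For $S=1$, part (ii) always applies, so SAT-ADAPT is then an ordinary regret minimization algorithm. It runs in time polynomial in $N,K,H$ and $T$, and it matches the lower bound of Jaksch et al. (2010) up to logarithms with no further term. To our knowledge, no earlier bound for average-reward MDPs does so.

Prior knowledge of $H$ matters here. Without it, an algorithm with the optimal leading term must have an additional term quadratic in the span (Zamir et al., 2026).

### 3.3 Proofs

#### 3.3.1 Proof of Theorem 2

Let $\theta=\sigma-2^{-\ell}$. A call starts with empty batches, so it plays at least one step before it can give up. Hence there are at most $T$ calls. By Proposition 1, with probability at least $1-T2^{-\ell}\ge1-1/T$, no call with $\tau\le\theta$ gives up. The complementary event contributes at most $1$ to either expectation, so we assume that no such call gives up.

The level is then lowered only from values above $\theta$. By induction, each stage $k$ starts at a level $\theta+x_k$ with $0\le x_k\le S-\theta\le2$, and $\tau\ge\theta-2^{-k}$ throughout the stage. A call at level $0$ never gives up, so stage $k$ contains at most $2^kx_k+2$ calls. There are at most $\log_2T+1\le\ell-1$ stages.

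In a completed stage $k$, all levels are at least $\theta+x_{k+1}-2^{-k}$. By the first part of Proposition 1, the sum of $\theta-r_t$ over this stage is at most
$$(2^kx_k+2)Q+(2^{-k}-x_{k+1})2^{k+1}Q=Q\,(2^kx_k-2^{k+1}x_{k+1}+4).$$
Over an initial part of stage $k$, the bound $\tau\ge\theta-2^{-k}$ gives $Q(2^kx_k+4)$ in the same way. These bounds telescope, so for every $t\le T$,
$$\sum_{u=1}^t(\theta-r_u)\le Q\,\big(x_0+4(\ell-1)\big)\le4\ell Q.$$
Replacing $\theta$ by $\sigma$ adds at most $T2^{-\ell}\le1$. This proves the first claim.

For the second claim, the shortfall of an episode at level $S$ is at most its shortfall at its own level $\tau$, plus $S-\tau$ times its length. For $k\ge1$, the number $2^kQ$ is the length of the completed stage $k-1$. So the shortfalls at the episodes' own levels sum to at most
$$Q\sum_k(2^kx_k+2)\le(S-\theta)(Q+T)+2Q(\ell-1).$$
The sum of $S-\tau$ over all steps is at most $(S-\theta)T+2Q(\ell-1)$. Together these are at most $2(S-\sigma)T+4\ell Q$, and the claim follows. ∎

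#### 3.3.2 Proof of Theorem 3

Let $\Delta_e=2^{2-e}$. Lemma 1 gives $B_*(\rho_*-\Delta_e)\le B_e$. Moreover,
$$\Delta_eT_e=4dB_e\le Q_e,\qquad 2^{-\ell_e}\le\Delta_e,\qquad \ell_eQ_e=O\big(dH2^e(e+\log(dH))^4\big).$$

*(i)* Apply Theorem 2 with $\sigma=\max\{0,S-\Delta_e\}$. Given that epoch $e$ starts, its satisficing regret is at most $Q_e+2\Delta_eT_e+5\ell_eQ_e\le8\ell_eQ_e$.

Let $e_0$ be the first epoch with $\Delta_e\le\Delta/2$, so that $2^{e_0}\le16/\Delta$. For $e\ge e_0$ we have $S+2^{-\ell_e}\le\rho_*-\Delta_e$. The first call of such an epoch therefore gives up with probability at most $1/64$. Hence
$$R_T^S\le\sum_{e\ge1}64^{-\max\{0,\,e-e_0\}}\,8\ell_eQ_e=O\big(dH2^{e_0}(e_0+\log(dH))^4\big),$$
which gives (3).

*(ii)* For $T<dH$ we have $R_T\le T\le\sqrt{dHT}$, so let $T\ge dH$.

Since $\rho_*\le S$, the first call of epoch $e$ has shortfall at most $Q_e$ at level $\rho_*$. By Theorem 2 with $\sigma=\max\{0,\rho_*-\Delta_e\}$, the rest of the epoch has expected shortfall at most $5\ell_eQ_e+\Delta_eT_e$ at that level. So the epoch contributes at most $7\ell_eQ_e$.

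A completed epoch $e$ lasts at least $T_e$ steps. Thus only epochs with $2^e\le2\sqrt{T/(dH)}$ can start within $T$ steps. Summing over them and using $dH\le T$ gives the claim. ∎

## 4 Conclusion

Not knowing a finite MDP multiplies the cost of satisficing by at most the number of state-action pairs, up to logarithmic factors and a small slack in the level. Adapting the level carries this over to classic regret when the bias span is known.

We have not optimized the constants or the power of the logarithm, and the parameter search of SAT-DISCARD is not computationally efficient. It remains open whether Theorem 1 holds with $B_*(S)$ and no dependence on $\varepsilon$. It would also be interesting to know whether discarding data is necessary or only convenient for the analysis.

## A Proof of Theorem 1

We use the notation of Section 2.1 and set $\gamma=1/32$. From the definitions and (1),
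$$\gamma L\ge15\ell^2,\qquad\eta\ge2^{-2\ell},\qquad|G|\le2^{2\ell}.$$

### A.1 Two Lemmas

**Lemma 2.** *For a random variable $D\in[-1,1]$ and $0\le j\le4$,*
$$\mathbb Ee^{\gamma\psi_j(D)}\le e^{\gamma\mathbb E\psi_{j+1}(D)}\qquad\text{and}\qquad\mathbb Ee^{-\gamma\psi_j(D)}\le e^{-\gamma\mathbb E\psi_{j-1}(D)}.$$

*Proof.* We have $\psi_j(D)^2\le2D^2$, and $e^z\le1+z+z^2$ for $|z|\le1$. Therefore
$$e^{\pm\gamma\psi_j(D)}\le1\pm\gamma\psi_j(D)+\gamma D^2/16=1\pm\gamma\psi_{j\pm1}(D).$$
Take expectations and use $1+z\le e^z$. ∎

**Lemma 3.** *If $B_*(\tau+2^{-\ell})\le B$, then there are a potential $f_*$ and a stationary deterministic policy $\pi_*$ with $\mathbb E_{s,\pi_*(s)}\psi_5(D_{f_*})\le0$ for all $s$.*

*Proof.* Let $\sigma=\tau+2^{-\ell}$. Since $B_*(\sigma)$ is finite, $\sigma\le1$.

From each state, some policy has expected shortfall at most $2B$ at level $\sigma$. Its shortfall reaches $4B$ with probability at most $\frac12$. Whenever this happens, restart with the policy of the current state. Each leg of the resulting policy has shortfall at most $5B$, and the number of legs exceeds $n$ with probability at most $2^{-n}$. Since $e^{5\lambda B}=e^{1/4}\le\frac43$, the total shortfall $Z$ satisfies
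$$\mathbb Ee^{\lambda Z}\le\sum_{n\ge1}2^{-n}(4/3)^n=2.$$

Now let $v_0=1$ and
$$v_{n+1}(s)=\max\Big\{1,\ \min_a\mathbb E_{s,a}\big[e^{\lambda(\sigma-r)}v_n(s')\big]\Big\}.$$
Let $Z_n$ be the shortfall of the first $n$ steps. Conditioning on the first step shows by induction that $v_n(s)\le\mathbb E^\pi_se^{\lambda Z_n}$ for every policy $\pi$. So $v_n$ increases to a fixed point $v$ of the recursion, with values in $[1,2]$.

Let $\pi_*(s)$ attain the minimum for $v$, and put
$$Y=\lambda(\sigma-r)+\log v(s')-\log v(s)\in[-1,1].$$
Then $\mathbb E_{s,\pi_*(s)}e^Y\le1$. As $e^y\ge1+y+y^2/3$ for $y\ge-1$, it follows that $\mathbb E_{s,\pi_*(s)}\psi_5(Y)\le0$.

Let $f_*$ be $\log v$ rounded down to the grid. Since $2\eta=\lambda2^{-\ell}$, we have $D_{f_*}\le Y$. The claim follows because $\psi_5$ is increasing. ∎

### A.2 Proof of Proposition 1

There are at most $m$ episodes, each with shortfall at most $2000B+1$. This proves the first claim. For the second, we bound the probability of each of the three ways of giving up.

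**Step 0: Schedules.** Attach to each pair an infinite i.i.d. sequence of samples, independently for different pairs. The $n$-th visit to the pair during the call reveals the $n$-th sample.

A *schedule* is a finite sequence of operations, each a refill or a discard at a named pair, which has at most $d$ discards and never refills a batch of maximal size. The operations performed by the call form a schedule.

A pair has at most $6\ell$ refills before its first discard, and at most $6\ell$ more for each discard. So a schedule has at most $12d\ell$ refills and length at most $13d\ell$. The number of schedules is therefore at most
$$(2d+1)^{13d\ell}\le e^{13d\ell^2}.\tag{4}$$

Refills take the oldest unused samples. A schedule thus determines the positions of all its batches in the sample sequences, and these positions are disjoint. For a *fixed* schedule, we may therefore regard its batches as independent blocks of i.i.d. samples, whether or not the call follows this schedule. Each prefix $p$ of the schedule determines the current batches. Let $f_p$ be the least potential consistent with them, if there is one. We never condition on the schedule that actually occurs.

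**Step 1: A consistent potential exists.** Take $f_*$ and $\pi_*$ from Lemma 3. By Lemma 2 and Markov's inequality, the sum of $\psi_4(D_{f_*})$ over a fixed block of samples of $(s,\pi_*(s))$ exceeds $L$ with probability at most $e^{-\gamma L}$.

A nonempty planning batch has one of $6\ell$ sizes and starts at one of the first $12d\ell\,2^{6\ell}$ positions. Over all states this gives at most $72d^2\ell^22^{6\ell}\le2^{9\ell}$ blocks. Except with probability $2^{9\ell}e^{-15\ell^2}\le e^{-\ell^2}$, the potential $f_*$ is thus always consistent, and the call does not give up in line 3.

**Step 2: There are few discards.** Fix a schedule with $d$ discards. Consider its $i$-th discard, at the pair $(s,a)$, and the batches that are current just before it. Let $X_i$ denote the two batches of $(s,a)$, and let $n$ be their size.

For $x\in G$, let $f^x$ be the least potential that has value $x$ at $s$ and is consistent at all states other than $s$. By (2), it exists whenever some potential has these two properties. It does not depend on $X_i$.

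If the least consistent potential $f$ exists, then
$$f=f^{x}\quad\text{for }x=f(s).\tag{5}$$
Indeed, $f^x\le f$ by definition. By (2), $f^x$ is then also consistent at $s$, and so $f\le f^x$.

Let $A_i$ be the event that $\mathrm{Test}_{s,a}(f^x)-\mathrm{Plan}_{s,a}(f^x)>L$ for some $x$ for which $f^x$ exists. By (5) and lines 3 and 4 of the algorithm, if the call follows this schedule then all of $A_1,\dots,A_d$ occur.

For a fixed potential $g$, write $\mu=\mathbb E_{s,a}\psi_3(D_g)$. The two batches are independent, so Lemma 2 gives
$$\mathbb E\exp\big(\gamma\,\mathrm{Test}_{s,a}(g)-\gamma\,\mathrm{Plan}_{s,a}(g)\big)\le e^{\gamma n\mu}e^{-\gamma n\mu}=1.$$
Hence, given all samples outside $X_i$, the event $A_i$ has probability at most $|G|e^{-\gamma L}\le e^{-14\ell^2}$.

The batches $X_i$ are never current after they have been discarded. So $A_{i+1},\dots,A_d$ are determined by samples outside $X_i$, and
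$$\mathbb P(A_i\cap\dots\cap A_d)\le e^{-14\ell^2}\,\mathbb P(A_{i+1}\cap\dots\cap A_d).$$
Iterating gives $\mathbb P(A_1\cap\dots\cap A_d)\le e^{-14d\ell^2}$. By (4), the call gives up in line 4 with probability at most $e^{-\ell^2}$.

**Step 3: The test batches are accurate in total.** Fix any schedule. For each of its nonempty test batches $\beta$, of size $n$ and belonging to $(s,a)$, define
$$\Gamma_\beta=\max\Big\{0,\ \max_p\Big(n\,\mathbb E_{s,a}\psi_1(D_{f_p})-\sum_{\beta}\psi_2(D_{f_p})\Big)\Big\}.$$
Here the sum runs over the samples in $\beta$, and $p$ ranges over the prefixes for which $f_p$ exists.

The $f_p$ depend only on planning batches. Given these batches, the $\Gamma_\beta$ are independent, and Lemma 2 yields $\mathbb Ee^{\gamma\Gamma_\beta}\le13d\ell+2\le e^{2\ell}$. There are at most $12d\ell$ nonempty test batches, so
$$\mathbb P\Big(\sum_\beta\Gamma_\beta>3dL\Big)\le e^{24d\ell^2-45d\ell^2}.$$
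By (4), except with probability $e^{-\ell^2}$,
$$\sum_\beta\Gamma_\beta\le3dL\quad\text{for every schedule.}\tag{6}$$

**Step 4: Few episodes end.** Consider an episode with potential $f$ and policy $\pi$, and let
$$\kappa(s)=\max\{0,\ \mathbb E_{s,\pi(s)}\psi_1(D_f)-\eta\}.$$
The *leak* of the episode is the sum of $\kappa(s_u)$ over its steps. By Lemma 2 with $j=0$, given the history before the episode,
$$\exp\Big(\gamma\Big[\lambda\sum_{u\le t}(\tau-r_u)+f(s_{t+1})-f(s_1)-\sum_{u\le t}\kappa(s_u)\Big]\Big)$$
is a supermartingale starting at $1$.

If the episode ends with leak at most $1$, this process reaches $e^{98\gamma}>16$. By the maximal inequality, that has conditional probability at most $1/16$. So the probability that at least $m/2$ episodes end with leak at most $1$ is at most $2^m16^{-m/2}=2^{-m}$.

It remains to show that if (6) holds and $m$ episodes end, then at most $m/2$ of them have leak above $1$.

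Every pair $(s,\pi(s))$ used in an episode has passed the check in line 4. If its test batch $\beta$ has size $n\ge1$, then
$$\mathbb E_{s,\pi(s)}\psi_1(D_f)\le\frac{2L+\Gamma_\beta}{n}.\tag{7}$$
For the maximal size, the right-hand side is at most $4dL\,2^{1-6\ell}\le125\ell^22^{-5\ell}\le\eta$, so $\kappa(s)=0$. For empty batches we use $\kappa(s)\le2$.

Call an episode *quiet* if no refill is possible at its end. All but at most $12d\ell+1$ episodes are quiet. Between consecutive operations on a pair, its queue only grows. So while a pair holds given batches of non-maximal size $n\ge1$, it is visited fewer than $4n$ times in quiet episodes. Likewise, a pair is visited at most once in quiet episodes during a period with empty batches, and there are at most $2d$ such periods over all pairs.

By (6) and (7), the total leak of the quiet episodes is at most
$$\sum_\beta4(2L+\Gamma_\beta)+4d\le96d\ell L+12dL+4d\le99d\ell L.$$
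The number of episodes with leak above $1$ is thus at most $99d\ell L+12d\ell+1\le m/2$, as required.

Adding up, the call gives up with probability at most $3e^{-\ell^2}+2^{-m}\le2^{-\ell}$. ∎

### A.3 Completing the Proof of Theorem 1

Round $k$ has at most $k$ calls, each with $Q=O(d2^k)$. The shortfalls of all episodes in the first $k$ rounds therefore sum to $O(dk2^k)$.

Let $i$ be minimal with $2^i\ge b$, and let $j$ be minimal with $2^j\ge\log_2(32d2^i/\varepsilon)$. For $n\ge0$, round $k_n=i+3j+3n$ contains the call with $B=2^i$ and $\ell=2^{j+n}$. For this call $2^{-\ell}\le\varepsilon$. By Proposition 1, it gives up with conditional probability at most $1/64$.

So round $k_n$ is completed with probability at most $64^{-(n+1)}$. In particular, almost surely there are only finitely many calls, and hence finitely many episodes. Moreover,
$$R_T^S\le C\sum_{n\ge0}64^{-n}\,d\,k_n2^{k_n}=O(d\,k_02^{k_0}).$$
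Finally, $2^{k_0}=O(b\log^3(db/\varepsilon))$ and $k_0=O(\log(db/\varepsilon))$. ∎

## B Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* We may assume $\Delta<\rho_*$, since otherwise the level is not positive. Let $y=\rho_*-\Delta-r\in[-1,1]$ and $g=\max h-h\in[0,H]$. For an action attaining the maximum in the optimality equation, $\mathbb E_{s,a}[y+g(s')]=g(s)-\Delta$.

Put $\alpha=\Delta/(3H)$ and $v=1+\alpha g\in[1,\frac43]$. Then
$$e^{\alpha y}v(s')\le1+\alpha y+\alpha^2+(1+2\alpha)\alpha g(s')\le1+\alpha\big(y+g(s')\big)+3\alpha^2H.$$
The right-hand side has expectation $v(s)$. Under the policy choosing these actions, $\exp(\alpha\sum_{u\le t}y_u)\,v(s_{t+1})$ is therefore a supermartingale. So the shortfall exceeds $z$ with probability at most $\frac43e^{-\alpha z}$. Integrating over $z$ gives $4H/\Delta$. ∎

*Proof of Proposition 2.* In each state $s<N-1$, action $1$ gives reward $\frac12$ and leads to $s+1$. The remaining $n=(N-1)(K-1)+1$ pairs in states $1,\dots,N-1$ are called *doors*. One door is good: it gives reward $1$ and leaves the state unchanged. Every other door gives reward $\frac12$ and leads to state $N$. In state $N$, every action gives reward $0$ and leads to state $1$ with probability $1/B$; otherwise the state remains $N$.

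An informed agent reaches the good door with at most one stay in state $N$ and at most $N-1$ steps of reward $\frac12$. Hence $B_*(\frac12+\frac1N)\le B+1$.

Now choose the good door uniformly at random. Until this door is tried, the learner behaves as in the MDP with no good door, where it must pass through doors infinitely often. It therefore passes through at least $(n-1)/2$ bad doors in expectation before it first tries the good one.

Up to that time no reward exceeds $\frac12$, and each stay in state $N$ adds $B/2$ to the shortfall in expectation. For some choice of the good door, the expected shortfall of the trajectory is thus at least $(n-1)B/4$. By subadditivity and monotone convergence, the same holds for $\lim_TR_T^S$. ∎
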